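# Geometric Capacity of Softmax Transformers: From Vertices to Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Liu showed that a normalization-free transformer with hard attention, $N$ fixed keys, $H$ heads, width $d$ and depth $L$ has $\Theta(N^{\min\{H,d-1\}L})$ linear regions in the worst case. We determine the corresponding exponent for softmax attention, with or without normalization. Capacity is measured by the number of decision regions, averaged over the threshold. For head dimension $r$ and polynomially bounded parameters, its maximum is $N^{\kappa L}$ up to logarithmic factors, where
$$\kappa=\min\Big\{d-1,\ \Big\lfloor\frac{d+H-1}{2}\Big\rfloor,\ H\Big\lfloor\frac r2\Big\rfloor\Big\}.$$
Hard attention uses the vertices of a Minkowski sum of key polytopes, whereas softmax uses all of its faces. Under the standard budget $d=Hr$ with $r$ even, $\kappa=d/2$ for every number of heads. The same exponent then holds for causal decoders that compute their keys and values from a prefix. For normalized networks with long contexts, we also prove the sharp law $\beta^{\min\{d-1,H(r-1)\}L/2}$ in the inverse temperature $\beta$.

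## I. Introduction

Region counts are a standard way to compare neural architectures [1], [2]. Su and Liu [3] brought this method to transformers [4] by fixing the context and sending the temperature to zero. The joint routing cells of the heads then correspond to the vertices of a Minkowski sum of $H$ polytopes. Each block contributes a factor $N^{\min\{H,d-1\}}$, so splitting a fixed projection budget among more heads raises the exponent.

Transformers in use have softmax attention and normalization layers. The analysis in [3] excludes normalization. It compares softmax with hard attention only at a positive margin from the routing boundaries, and so leaves open what happens near them. We ask: ***how many regions can a softmax transformer create, and does its zero-temperature limit predict the answer?***

There are three obstacles.

- **No affine pieces.** Softmax is smooth. General bounds on the topology of smooth networks treat every exponential separately and give only $2^{O(N^2)}$.
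- **Many scales.** Near a routing boundary, any number of keys can compete, with score gaps of very different sizes.
- **Composition.** A lower bound needs many separate sets that one block maps onto a common domain, although normalization changes the effective temperature from point to point.

We find that the zero-temperature limit generally gives too small an exponent. The contributions are the following.

- **Structure at every temperature.** Softmax attention is approximately piecewise polynomial on its whole domain, including the routing boundaries. The degree is polylogarithmic and the number of pieces is $N^\kappa$ up to logarithms (Section IV).
- **Sharp laws in length and temperature.** Capacity is at most $N^{\kappa L}$ up to logarithms. With normalization it is also at most $\beta^{\mu L/2}$ up to logarithms, where $\mu=\min\{d-1,H(r-1)\}$. Both exponents are attained with weights bounded by a constant (Section V).
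- **The role of heads.** If $d=Hr$ with $r$ even, the length exponent per block is $d/2$ rather than $H$. One head attains the same exponent as many (Section V-C).
- **Causal decoders.** For $d\ge Hr$, the length law remains sharp when keys and values come from an actual prefix and each token also attends to itself (Section VI).

## II. Related Work

### A. Region Counts and Topological Complexity

Lower bounds by repeated folding go back to [1], [2]. Tropical methods relate linear regions to vertices of polytopes [5], [6], and transformers are treated through piecewise linear models in [3], [7]. The closest work is [3], whose conditioned setting we adopt.

For smooth networks, Bianchini and Scarselli [8] proposed measuring the topology of decision sets. Upper bounds usually rest on Khovanskii's theory [9]; see [10], [11] for recent results. We know of no earlier tight bound for softmax transformers. Counting robust components through polynomial approximation is an established technique [12], [13], and we use a version of it.

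### B. Convex Geometry of Softmax Attention

The first two terms of $\kappa$ are the known growth rates for the number of faces of a Minkowski sum [14]–[16]. Sanford, Hsu and Telgarsky [17] used neighborly polytopes to make one head attend to many different subsets. Gupta et al. [18] approximate the exponential on a logarithmic window of scores. Huang and Chen [19] combine this idea with triangulations into $O(N^{\lfloor d/2\rfloor})$ cells to evaluate one head quickly. These ingredients also appear in Section IV.

Temperature-dependent complexity of one head is studied in [20], [21]. Our temperature bound is a covering estimate in the tradition of [22], [23], proved with Caffarelli's centered sections [24]. The coloring in our lower bound adapts the use of balanced triangulations to construct sparse polynomial systems with many positive roots [25]. What is new here is the matching bounds for deep, multi-head, normalized networks.

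## III. Preliminaries and Softmax Formulation

### A. The Model

The *architecture* consists of integers $d,r\ge2$, $H,L\ge1$ and $d_{\rm ff}\ge2d$, an activation $\sigma\in\{\mathrm{ReLU},\mathrm{GELU},\mathrm{SiLU}\}$, and a normalization $\nu$. Here $\nu$ is either the identity or RMSNorm,
$$\nu(x)=x/\sqrt{\eta+|x|^2},\qquad 0<\eta\le1.$$
Gains are absorbed into the next linear map. Constants $C,c>0$ and implied constants depend only on the architecture and may change between occurrences.

**Definition III.1 (Conditioned Softmax Transformer).** In each block, head $h$ has matrices $Q_h\in\mathbb R^{r\times d}$ and $O_h\in\mathbb R^{d\times r}$, and $N\ge2$ keys and values $k_{h,j},v_{h,j}\in\mathbb R^r$. We fix the scale of the inverse temperature $\beta\ge1$ by requiring $|Q_h^\top k_{h,j}|\le1$. Put $a_{h,j}=\beta Q_h^\top k_{h,j}$ and
$$Z_h(y)=\sum_je^{\langle a_{h,j},y\rangle},\qquad A_h(y)=\frac1{Z_h(y)}\sum_je^{\langle a_{h,j},y\rangle}v_{h,j}.$$
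The block maps $x$ to $x'$, where
$$u=x+\sum_hO_hA_h(\nu(x)),\qquad x'=u+W_2\,\sigma(W_1\nu(u)+b_1)+b_2,$$
and the feed-forward network (FFN) has $d_{\rm ff}$ hidden units. A *network* $f:X\to\mathbb R$ on $X=[-1,1]^d$ consists of an affine embedding into $\mathbb R^d$, then $L$ blocks, then an affine readout. We write $B\ge2$ for a bound on $\beta$ and on the absolute values of all parameters, including keys and values.

### B. Decision Regions and Polynomial Regions

**Definition III.2 (Capacity).** Let $b_0$ denote the number of connected components. Define
$$\operatorname{Cap}(f)=\int_0^1b_0\big(\{\xi\in X:f(\xi)>t\}\big)\,dt.$$

If $f$ is affine on each of $M$ convex sets covering $X$, then $\operatorname{Cap}(f)\le M$. The next notion is the direct analogue of such a cover for smooth maps.

**Definition III.3 (Polynomial Cover).** An *$(M,D,\varepsilon)$-cover* of a map $F$ on a cube consists of at most $M$ compact sets whose union is the cube. Each set is defined by at most $D$ non-strict polynomial inequalities of degree at most $D$. On each set, $F$ is within $\varepsilon$ of a polynomial map of degree at most $D$.

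### C. Classical Tools

Besides Brouwer's fixed point theorem, we use the following results in bounded dimension.

- **(U)** A polyhedron in $\mathbb R^p$ defined by $n$ inequalities has $O(n^{\lfloor p/2\rfloor})$ vertices [14].
- **(M)** A convex body $K\subset\mathbb R^m$ with centroid $0$ satisfies $-K\subset mK$ [26]. Consequently $K-K\subset(m+1)K$, and every nonnegative concave function $u$ on $K$ satisfies $u\le(m+1)u(0)$.
- **(J)** An origin-symmetric convex body $E\subset\mathbb R^m$ contains an origin-symmetric parallelotope $\Pi$ with $E\subset m\Pi$. This follows from John's theorem [26].
- **(S)** A set defined by a first-order formula over the reals, with $O(1)$ variables and $O(D)$ polynomials of degree at most $D\ge2$, has at most $D^C$ components. This follows from cylindrical algebraic decomposition [27, Ch. 11].

## IV. The Geometric Structure of Softmax Attention

Throughout, let
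$$\kappa=\min\Big\{d-1,\Big\lfloor\tfrac{d+H-1}2\Big\rfloor,H\Big\lfloor\tfrac r2\Big\rfloor\Big\},\qquad\mu=\min\{d-1,H(r-1)\}.$$
The tropical potential of head $h$ is $\varphi_h(y)=\max_j\langle a_{h,j},y\rangle$. Call a simplex *flat* if each $\varphi_h$ is within $C$ of an affine function on it.

**Proposition IV.1 (Flat Simplices).** *For $\rho\ge1$, the cube $[-\rho,\rho]^d$ is a union of $O(\min\{N^\kappa,(\rho\beta)^{\mu/2}\})$ flat $d$-simplices.*

*Proof.* See Appendix A. ∎

On a flat simplex, every score gap is a nonnegative combination of the same $d+1$ barycentric coordinates. One dyadic subdivision therefore controls all $N$ exponentials together.

**Theorem IV.2 (Polynomial Regions of Attention).** *Let $R\ge NB$ and $1\le\rho\le R$. On $[-\rho,\rho]^d$, the map $y\mapsto(A_h(y),\log Z_h(y))_{h\le H}$ has an $(MD,D,1/R)$-cover with*
$$M=\min\{N^\kappa,(\rho\beta)^{\mu/2}\},\qquad D=C\log^CR.$$

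*Proof.* See Appendix B. ∎

**Remark IV.3 (Vertices and Faces).** Hard attention is constant on a routing cell, however many faces that cell has. Softmax mixes a different set of values near each face. This is why the count of cells is replaced by the count of simplices needed to triangulate them.

## V. Expressive Power via Face Complexity

### A. Upper Bound

**Theorem V.1 (Upper Bound on Regions).** *Let $f$ be a network. Put $M=N^\kappa$ if $\nu$ is the identity, and $M=\min\{N^\kappa,\beta^{\mu/2}\}$ if $\nu$ is RMSNorm. Let $t\in\mathbb R$, $0<\gamma\le1$ and $D=C\log^C(NB/\gamma)$. Then:*

1. *$f$ has an $(M^LD,D,\gamma)$-cover on $X$.*
2. *At most $M^LD$ components of $\{f>t\}$ contain a point where $f\ge t+\gamma$.*
3. *$\gamma^{-1}\int_t^{t+\gamma}b_0(\{f>s\})\,ds\le M^LD$.*

*In particular, $\operatorname{Cap}(f)\le CM^L\log^C(NB)$.*

*Proof.* See Appendix C. ∎

No genericity is assumed, and part 3 counts all components, however small.

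### B. Matching Lower Bounds

**Theorem V.2 (Constructive Lower Bound).** *Let $n\ge1$ be an integer.*

1. *If $N\ge rn$, there are parameters bounded by $C$ such that, for every $\beta\ge Cn^2\log N$ and every $t\in[0,1]$, the set $\{f>t\}$ has at least $n^{\kappa L}$ components.*
2. *If $N\ge rn^{r-1}$, the same holds with $n^{\mu L}$ components.*

*Each of these components contains a point where $f\ge2$.*

*Proof.* See Appendix D. ∎

**Corollary V.3 (Length and Temperature Laws).** *Fix $p\ge1$. Let $\operatorname{Cap}_{\max}(N,\beta)$ be the supremum of $\operatorname{Cap}(f)$ over networks with $B=(N\beta)^p$. As $N\beta\to\infty$, with $\widetilde\Theta$ hiding powers of $\log(N\beta)$,*
$$\operatorname{Cap}_{\max}(N,\beta)=\begin{cases}\widetilde\Theta\big(N^{\kappa L}\big),&\beta\ge N^2,\\[2pt]\widetilde\Theta\big(\beta^{\mu L/2}\big),&N\ge\beta^{(r-1)/2}\text{ and }\nu=\text{RMSNorm}.\end{cases}$$
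*If $\nu$ is RMSNorm and either $r=2$ or $H\ge d-1$, then $\operatorname{Cap}_{\max}=\widetilde\Theta(\min\{N,\sqrt\beta\}^{\kappa L})$ in all ranges.*

*Proof.* The upper bounds follow from Theorem V.1, and $\kappa=\mu$ in the last case. For the first and last lower bounds, use Theorem V.2(1) with $n=\lfloor c\min\{N,\sqrt\beta\}/\sqrt{\log N}\rfloor$. For the second, use Theorem V.2(2) with $n=\lfloor c\sqrt{\beta/\log N}\rfloor$. If $n=0$, the constant network $f=2$ suffices. ∎

By Lemma C.2, a cover of polylogarithmic degree and error $1/3$ needs as many pieces, up to logarithms, as there are components in Theorem V.2. Polynomial regions and decision regions therefore have the same exponents.

**Remark V.4 (LayerNorm).** Bias-free LayerNorm is RMSNorm preceded by projection onto a hyperplane. For $d\ge3$, the results of this section hold for it with $d-1$ in place of $d$ in $\kappa$ and $\mu$. Attention factors through the hyperplane, and the constructions can be carried out inside it.

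**Remark V.5 (A Magnitude Bound Is Necessary).** For $H=1$, $r=d$ and no normalization, unrestricted values give capacity $\Omega(N^{dL})$. This is proved at the end of Appendix D.

### C. The Zero-Temperature Limit and the Number of Heads

We have $\kappa>\min\{H,d-1\}$ exactly when $r\ge4$ and $H\le d-3$. In this range, take ReLU and no normalization. A hard-attention network, with ties broken by index, is affine on $O(N^{HL})$ convex sets, so its capacity is $O(N^{HL})$. Theorem V.2 gives one parameter choice with capacity $\Omega(N^{\kappa L})$ at *every* sufficiently small positive temperature. Thus counting regions does not commute with the zero-temperature limit.

This is consistent with the stability theorem of [3]. The extra regions arise inside the boundary margins that the theorem excludes.

**Example V.6 (Fixed Projection Budget).** Let $d=Hr$ with $r$ even, so that the four projections have $4d^2$ parameters for every $H$. Then $\kappa=d/2$ and $\mu=d-H$. For $d=512$, the exponents per block are as follows.

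| Heads $H$ | Hard attention, in $N$ [3] | Softmax, in $N$ | Normalized softmax, in $\beta$ |
|---|---|---|---|
| 1 | 1 | 256 | 255.5 |
| 8 | 8 | 256 | 252 |
| 256 | 256 | 256 | 128 |

Under softmax, adding heads leaves the length exponent unchanged and lowers the temperature exponent.

## VI. Geometric Capacity of Causal Decoders

In Definition III.1, as in [3], keys and values are free parameters. In a *causal decoder*, every token passes through the blocks. Token $i$ attends to the tokens $j\le i$, whose keys and values are $K_h\nu(x_j)$ and $V_h\nu(x_j)$ for their current states $x_j$.

Fix a prefix $x_1,\dots,x_{N-1}\in\mathbb R^d$ and let $x_N$ be the embedded input. Let $f$ be the readout at position $N$. We drop the scale convention on the keys, and $B$ now also bounds the entries of the prefix.

**Theorem VI.1 (Length Law for Decoders).** *Every causal decoder satisfies the conclusions of Theorem V.1 with $M=N^\kappa$. If $d\ge Hr$ and $N$ is large, some decoder and prefix with $B\le N^C$ give at least $cN^{\kappa L}$ components of $\{f>t\}$ for every $t\in[0,1]$.*

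*Proof.* See Appendix E. ∎

For $d=Hr$ with $r$ even, a next-token logit, viewed as a function of the last embedding, thus has maximal capacity $\widetilde\Theta(N^{dL/2})$ for every $H\ge1$.

## VII. Conclusion

The geometric capacity of a softmax transformer is governed by the faces of its joint key polytope. This yields sharp exponents in context length and temperature, accommodates normalization, and removes the advantage of many heads that appears at zero temperature.

These are worst-case results for a fixed architecture and one varying token. We have not determined the logarithmic factors, nor in general the capacity between the two ranges of Corollary V.3. We also do not bound the number of components at every individual threshold without a margin, which is a problem of fewnomial type [9].

## References

[1] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio, "On the number of linear regions of deep neural networks," *NeurIPS*, 2014.

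[2] M. Telgarsky, "Benefits of depth in neural networks," *COLT*, 2016.

[3] Y. Su, Y. Liu, "Geometric capacity of transformers: A tropical geometry perspective," arXiv:2604.14727.

[4] A. Vaswani et al., "Attention is all you need," *NeurIPS*, 2017.

[5] L. Zhang, G. Naitzat, L.-H. Lim, "Tropical geometry of deep neural networks," *ICML*, 2018.

[6] G. Montúfar, Y. Ren, L. Zhang, "Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums," *SIAM J. Appl. Algebra Geom.* 6, 2022.

[7] L. Gu, L. Yang, F. Zhou, "On the expressive power of transformers for maxout networks and continuous piecewise linear functions," arXiv:2603.03084.

[8] M. Bianchini, F. Scarselli, "On the complexity of neural network classifiers: A comparison between shallow and deep architectures," *IEEE Trans. Neural Netw. Learn. Syst.* 25, 2014.

[9] A. Khovanskii, *Fewnomials*, AMS, 1991.

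[10] B. Gharesifard, "On the topology of neural network superlevel sets," arXiv:2603.02973.

[11] P. Lezeau, M. Lotz, "Tubular neighbourhoods of Pfaffian sets and applications to neural networks," arXiv:2607.08370.

[12] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.

[13] L. Buhovsky et al., "Coarse nodal count and topological persistence," arXiv:2206.06347.

[14] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika* 17, 1970.

[15] C. Weibel, "Maximal f-vectors of Minkowski sums of large numbers of polytopes," *Discrete Comput. Geom.* 47, 2012.

[16] K. Adiprasito, R. Sanyal, "Relative Stanley–Reisner theory and upper bound theorems for Minkowski sums," *Publ. Math. IHÉS* 124, 2016.

[17] C. Sanford, D. Hsu, M. Telgarsky, "Representational strengths and limitations of transformers," *NeurIPS*, 2023.

[18] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye, "Subquadratic algorithms and hardness for attention with any temperature," arXiv:2505.14840.

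[19] Z. Huang, G. Chen, "Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds," arXiv:2611.06055.

[20] Y. Sui, J. Zhang, Y. Tang, "Intrinsic interaction geometry controls the low-rank complexity of softmax attention," arXiv:2608.28150.

[21] G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet, "Scaling limits of long-context transformers," arXiv:2605.08505.

[22] R. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory* 10, 1974.

[23] S. Arya, G. da Fonseca, D. Mount, "On the combinatorial complexity of approximating polytopes," *Discrete Comput. Geom.* 58, 2017.

[24] L. Caffarelli, "Boundary regularity of maps with convex potentials," *Comm. Pure Appl. Math.* 45, 1992.

[25] F. Bihan, F. Santos, P.-J. Spaenlehauer, "A polyhedral method for sparse systems with many positive solutions," *SIAM J. Appl. Algebra Geom.* 2, 2018.

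[26] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge, 2014.

[27] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

## Appendix A. Proof of Proposition IV.1

**Lemma A.1.** *Let $m\ge1$, and let each of $\varphi_1,\dots,\varphi_H$ be a maximum of $N$ affine functions on $\mathbb R^m$. Then $[-1,1]^m$ is a union of $O(N^{\min\{m,\lfloor(m+H)/2\rfloor\}})$ simplices on which every $\varphi_h$ is within $1$ of an affine function.*

*Proof.* Write $\varphi_h=\max_j\ell_{h,j}$ and consider
$$E=\{(z,t)\in[-1,1]^m\times\mathbb R^H:\ t_h\ge\ell_{h,j}(z)\text{ for all }h,j\}.$$
Perturb the constant terms of the $\ell_{h,j}$ generically by less than $1$. The constraints tight at any point then have independent normals. Indeed, the tight cube constraints are independent, so any dependence would impose a nontrivial equation on the perturbed constants.

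The graph of the perturbed map $(\varphi_h)_h$ is the union of the bounded faces $\{t_h=\ell_{h,j_h}(z)\text{ for all }h\}$ of $E$. Subdivide these faces barycentrically and project to the cube. Every perturbed $\varphi_h$ is affine on each resulting simplex. Each maximal simplex comes from a chain of faces starting at a vertex of $E$, and a vertex lies in at most $2^{m+H}$ faces. It therefore suffices to count vertices.

By (U), there are $O(N^{\lfloor(m+H)/2\rfloor})$ vertices. Now suppose $H>m$. At a vertex exactly $m+H$ constraints are tight, with at least one for each head. Hence at least $H-m$ heads have exactly one. Deleting $H-m$ such heads gives a vertex of the polyhedron formed from the other $m$ heads, and its $z$-coordinate determines the original vertex. By (U) in dimension $2m$, the total is at most $\binom HmO(N^m)$. ∎

**Lemma A.2.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex and $\beta$-Lipschitz with $\beta\ge1$, and put $\psi(z)=\varphi(z)+|z|^2$. Then $[-1,1]^m$ is covered by $O(\beta^{m/2})$ parallelotopes on which $\psi$ is within $m+1$ of an affine function.*

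*Proof.* For $x$ in the cube, choose $p_x$ minimizing
$$V(p)=\int_{\mathbb R^m}\big(\psi(x)+1+\langle p,z-x\rangle-\psi(z)\big)_+\,dz.$$
This function is finite and differentiable. It tends to infinity with $|p|$, because $\psi\le\psi(x)+1$ near $x$. Put
$$u_x(z)=\psi(x)+1+\langle p_x,z-x\rangle-\psi(z),\qquad S_x=\{u_x\ge0\}.$$
The equation $\nabla V(p_x)=0$ says that $x$ is the centroid of the convex body $S_x$. Since $u_x$ is concave and $u_x(x)=1$, (M) gives $u_x\le m+1$ everywhere. Concavity also gives, for $A\ge0$,
$$u_x(z)\ge-A\quad\Longrightarrow\quad z-x\in(A+1)(S_x-x).\tag{1}$$

Evaluating $u_x\le m+1$ on the unit sphere about $x$ shows that $|p_x|=O(\beta)$. The points $w_x=\sqrt\beta\,x+p_x/\sqrt\beta$ thus lie in a ball of radius $O(\sqrt\beta)$. Partition the cube into $O(\beta^{m/2})$ classes within which $|w_x-w_y|\le2$. We cover each class by $O(1)$ parallelotopes.

Fix $x$ in a class, put $E=S_x-S_x$, and let $y$ belong to the same class. Then
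$$u_x(y)+u_y(x)=2-\langle p_x-p_y,x-y\rangle\ge2-\tfrac14|w_x-w_y|^2\ge1.$$
Hence both $u_x(y)$ and $u_y(x)$ are at least $-m$. By (1), the class lies in $x+(m+1)E$.

The function $m+1+u_x-u_y$ is affine, nonnegative on $S_x$, and at most $2(m+1)$ at $x$. By (M), it is at most $2(m+1)^2$ on $S_x$. Therefore $u_y\ge-2(m+1)^2$ on $S_x$, and (1) gives $S_x-y\subset C(S_y-y)$. Taking differences and using (M), we obtain $y+cE\subset S_y$.

By (J), choose a symmetric parallelotope $\Pi$ with $(c/m)E\subset\Pi\subset cE$. Take a maximal set of points $y$ in the class for which the sets $y+\Pi/2$ are disjoint. Comparing volumes shows that there are $O(1)$ such points. The sets $y+\Pi$ cover the class, and $0\le u_y\le m+1$ on $y+\Pi$. ∎

*Proof of the proposition.* Rescale so that $\rho=1$, replacing $\beta$ by $\rho\beta$. Consider a facet of the cube, of dimension $m=d-1$. Lemma A.1 covers it by flat simplices.

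Alternatively, apply Lemma A.2 to the restriction of $\sum_h\varphi_h$. Intersect each parallelotope with the facet and triangulate it into $O(1)$ simplices. These are also flat: if $I$ denotes affine interpolation at the vertices, convexity gives
$$0\le I\varphi_h-\varphi_h\le I\psi-\psi\le2(m+1).$$

An affine function on the facet extends to a linear function on $\mathbb R^d$, and each $\varphi_h$ is positively homogeneous. Joining a flat simplex to the origin therefore preserves flatness. So the cube is a union of
$$O\big(\min\{N^{d-1},\,N^{\lfloor(d+H-1)/2\rfloor},\,\beta^{(d-1)/2}\}\big)\tag{2}$$
flat simplices.

Finally, the vectors $a_{h,j}$ of one head span at most $r$ dimensions. Thus $\varphi_h=\widetilde\varphi_h\circ\pi_h$, where $\pi_h:\mathbb R^d\to\mathbb R^r$ is linear of norm at most $1$ and $\widetilde\varphi_h$ is a $\beta$-Lipschitz maximum of $N$ linear functions. By (2) for one head in dimension $r$, the cube $[-\sqrt d,\sqrt d]^r$ is a union of $O(\min\{N^{\lfloor r/2\rfloor},\beta^{(r-1)/2}\})$ simplices flat for $\widetilde\varphi_h$.

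Choose one such simplex for each head and intersect the preimages with $[-1,1]^d$. Each intersection is defined by $O(1)$ inequalities, so it splits into $O(1)$ flat simplices. This gives the bound $O(\min\{N^{H\lfloor r/2\rfloor},\beta^{H(r-1)/2}\})$, which together with (2) is the claim. Lower-dimensional simplices may be discarded, since the remaining closed ones still cover the cube. ∎

## Appendix B. Proof of Theorem IV.2

Fix a flat simplex from Proposition IV.1, with vertices $y_0,\dots,y_d$ and barycentric coordinates $t_0,\dots,t_d$. Choose affine functions $\lambda_h$ with $\varphi_h\le\lambda_h\le\varphi_h+C$ on it. The gaps
$$g_{h,j}(y)=\lambda_h(y)-\langle a_{h,j},y\rangle=\sum_it_i\,g_{h,j}(y_i)$$
lie in $[0,G]$ for some $1\le G\le R^C$.

Choose $J=O(\log R)$ with $2^J\ge(d+1)G$. Subdivide the simplex by confining each $t_i$ to $[0,2^{-J}]$ or to an interval $[2^{-k-1},2^{-k}]$ with $0\le k<J$. There are $O(\log^{d+1}R)$ cells. Two points $y,y'$ of one cell satisfy $t_i\le2t_i'+2^{-J}$ for all $i$. Hence
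$$g_{h,j}(y)\le2g_{h,j}(y')+1\qquad\text{for all }h,j.\tag{3}$$

Let $T=C_1\log R$, with $C_1$ to be chosen. If $g_{h,j}>T$ throughout a cell, replace $e^{-g_{h,j}}$ by $0$. Otherwise (3) gives $0\le g_{h,j}\le2T+1$ on the cell, and we replace the exponential by a Taylor polynomial of degree $O(T)$. In both cases the error is at most $e^{-T}$. The sums
$$U_h=\sum_je^{-g_{h,j}}v_{h,j},\qquad W_h=\sum_je^{-g_{h,j}}$$
are therefore within $R^Ce^{-T}$ of polynomials $\widetilde U_h,\widetilde W_h$ of degree $O(T)$.

We have $e^{-C}\le W_h\le N$, $A_h=U_h/W_h$ and $\log Z_h=\lambda_h+\log W_h$. For large $C_1$, substituting $\widetilde U_h$ and $\widetilde W_h$ changes the whole map by at most $1/(2R)$.

Split each cell into $O(\log^HR)$ parts according to the dyadic intervals containing the values $\widetilde W_h$. On a dyadic interval, the Taylor series of $1/w$ and $\log w$ about the midpoint converge with ratio $1/3$. Truncating them at degree $O(\log R)$ adds error at most $1/(2R)$. Each resulting set is defined by $O(1)$ inequalities of degree $O(\log R)$, and its approximant has degree $O(\log^2R)$. ∎

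## Appendix C. Proof of Theorem V.1

Say that a map built from the network's parameters has *order $M$* if the following holds for every $R\ge NB$. On the cube of radius $R$, the map is bounded by $R^C$, is $R^C$-Lipschitz, and has an $(MD,D,1/R)$-cover with $D=C\log^CR$.

**Lemma C.1.** *If $F$ and $G$ have orders $M_1$ and $M_2$, then $(F,G)$ and $G\circ F$, when defined, have order $M_1M_2$.*

*Proof.* The size and Lipschitz bounds are immediate. For $(F,G)$, intersect the two covers.

For $G\circ F$, choose $R_1\in[R,R^C]$ with $|F|\le R_1-1$ on the cube of radius $R$. Let $R_2\in[1,R^C]$ be a Lipschitz constant of $G$ on the cube of radius $R_1$. Take a cover $\{(S,P)\}$ of $F$ with error $1/(2RR_2)$, restricted to the cube of radius $R$. Take a cover $\{(S',P')\}$ of $G$ on the cube of radius $R_1$ with error $1/(2R)$. Then the sets $S\cap P^{-1}(S')$, with polynomials $P'\circ P$, form the required cover. ∎

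*Proof of part 1.* The following maps have order $1$.

- ReLU, and polynomial maps of bounded degree with coefficients at most $B^C$.
- GELU, SiLU and the logistic function. On each side of $[-C\log R,C\log R]$, they are within $1/R$ of an affine function. They are analytic with at most linear growth on the strip $|\operatorname{Im}t|\le1$, so Taylor polynomials of degree $O(\log R)$ suffice on each remaining unit interval.
- RMSNorm. Split according to the dyadic interval containing $w=\eta+|x|^2$, and expand $w^{-1/2}$ about its midpoint.

The map in Theorem IV.2 has derivatives bounded by $B^C$, so it has order $N^\kappa$. If $\nu$ is RMSNorm, then $\nu$ and its approximants take values in $[-2,2]^d$. The composition argument then needs Theorem IV.2 only with $\rho=2$. In both cases $x\mapsto(A_h(\nu(x)))_h$ has order $M$.

By Lemma C.1, the map $x\mapsto u$ has order $M$ and the map $u\mapsto x'$ has order $1$. Hence $f$ has order $M^L$. Take $R=NB/\gamma$ and restrict to $X$. ∎

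**Lemma C.2.** *Let a continuous $f:X\to\mathbb R$ have an $(M',D,\varepsilon)$-cover with $D\ge2$. Let $U_1,\dots,U_k$ be disjoint, where $U_i$ is a component of $\{f>t_i\}$ on which $f$ reaches $t_i+3\varepsilon$. Then $k\le M'D^C$.*

*Proof.* For a piece $(S,P)$, let $S^*$ be the set of local maximizers of $P$ on $S$. By (S), it has at most $D^C$ components. Every local maximum value is the maximum of $P$ on the intersection of $S$ with a rational ball. So $P(S^*)$ is countable, and $P$ is constant on each component of $S^*$.

Given $U_i$, choose a piece $S$ containing a point of $U_i$ where $f\ge t_i+3\varepsilon$. Let $y$ maximize $P$ on $S\cap\overline{U_i}$. Then $P(y)\ge t_i+2\varepsilon$, so $f(y)>t_i$ and $y\in U_i$. Since $U_i$ is open in $X$, we have $y\in S^*$. On the component of $S^*$ through $y$ we have $f\ge t_i+\varepsilon$, so that component lies in $U_i$. Distinct indices $i$ thus give distinct pairs consisting of a piece and a component. ∎

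*Proof of parts 2 and 3.* Part 2 follows from part 1 and Lemma C.2 with $\varepsilon=\gamma/3$.

For part 3, call the lexicographically first maximizer of $f$ on a component of $\{f>s\}$ a *summit at level $s$*. If $x$ is a summit at level $s$, it is one at every level in $[s,f(x))$. The levels at which $x$ is a summit therefore form an interval $I_x$, and
$$b_0(\{f>s\})=\#\{x:s\in I_x\}.$$

Let $0<\delta\le1$. If $|I_x|>\delta$, then $x$ is the summit of a component $U_x$ of $\{f>f(x)-\delta\}$. These components are pairwise disjoint. Indeed, if $U_x$ meets $U_y$ and $f(y)\ge f(x)$, then $U_y\subset U_x$. This forces $f(y)=f(x)$, then $U_y=U_x$, and finally $y=x$.

By part 1 and Lemma C.2, at most $CM^L\log^C(NB/\delta)$ summits have $|I_x|>\delta$. In particular there are countably many summits, and
$$\int_t^{t+\gamma}b_0(\{f>s\})\,ds\le\sum_x\min\{|I_x|,\gamma\}=\int_0^\gamma\#\{x:|I_x|>\delta\}\,d\delta\le C\gamma M^L\log^C\frac{NB}\gamma.\qquad∎$$

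## Appendix D. Proof of Theorem V.2

Let $Y\subset[-1,1]^m$ be a convex body with $0$ in its interior, where $m\le d$. A continuous map $G:\mathbb R^m\to\mathbb R^m$ *folds $Y$ $k$ times* if there are $k$ disjoint compact sets $\Omega_\alpha\subset Y$ with
$$G(\Omega_\alpha)\supset Y,\qquad G(\partial\Omega_\alpha)\cap Y=\varnothing.$$

**Lemma D.1.** *Let $z^{(0)}$ consist of the first $m$ coordinates of $\xi\in X$. Let $z^{(l)}=G_l(z^{(l-1)})$ for $l\le L$, where each $G_l$ folds $Y$ $k$ times. Suppose $f\ge2$ where $z^{(L)}=0$, and $f\le0$ where $z^{(L)}\notin\operatorname{int}Y$. Then for $t\in[0,1]$, the set $\{f>t\}$ has at least $k^L$ components on which $f$ reaches $2$.*

*Proof.* For a word $w=(\alpha_1,\dots,\alpha_L)$, let $K_w$ be the set of inputs with $z^{(l-1)}\in\Omega_{\alpha_l}$ for all $l$ and $z^{(L)}\in Y$. These sets are closed and disjoint. Choosing preimages backwards shows that each contains a point with $z^{(L)}=0$.

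At a point of $K_w$, each $z^{(l-1)}$ is interior to $\Omega_{\alpha_l}$, because $z^{(l)}\in Y$. If also $f>t$, then $z^{(L)}\in\operatorname{int}Y$. So $K_w\cap\{f>t\}$ is both open and closed in $\{f>t\}$. ∎

Each construction below gives $f\ge3$ and $f\le-1$ in the two cases, with ReLU in the last FFN. For GELU and SiLU we have $|\sigma(\lambda t)/\lambda-t_+|\le C/\lambda$. Taking $\lambda$ to be a large constant times the output weights of that FFN changes $f$ by at most $1$, so the lemma still applies.

**Lemma D.2.** *Let $F=(F_i)$ be continuous on a product of Euclidean balls centered at $0$, with coordinates $T=(T_i)$. Suppose $\langle T_i,F_i(T)\rangle>0$ whenever $T_i$ lies on the boundary of its ball. Then $F$ has a zero, and it has no zero on the boundary of the product.*

*Proof.* The second claim is immediate. By Brouwer's theorem, some $T$ is the nearest point of the product to $T-F(T)$. If $T_i$ were on the boundary of its ball, then $-F_i(T)$ would be a nonnegative multiple of $T_i$, contrary to the hypothesis. So $T$ is interior and $F(T)=0$. ∎

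**Step 1: colored score families.** A *family of dimension $q$* consists of affine functions $\ell_j$ on $\mathbb R^q$ with coefficients $O(n^2)$, each given a color in $\{0,\dots,q\}$, together with a set of *nodes*. A node $\alpha$ selects one function $\ell_{\alpha,i}$ of each color $i$, subject to three conditions.

- The map $T_\alpha=(\ell_{\alpha,i}-\ell_{\alpha,0})_{i=1}^q$ is an affine bijection of $\mathbb R^q$.
- The sets $\Omega_\alpha=\{|T_\alpha|\le1/4\}$ are disjoint and lie in $[-1,1]^q$.
- On $\Omega_\alpha$, every unselected function is at least $1$ below the largest selected one.

*Family A* has $q=2g-1$, uses $g(n+1)$ functions, and has $n^g$ nodes. Take coordinates $s_1,\dots,s_g,y_1,\dots,y_{g-1}$ and put $y_g=0$. The functions are
$$y_i+2js_i-j^2=y_i+s_i^2-(s_i-j)^2,\qquad1\le i\le g,\quad0\le j\le n,$$
and the $2g$ colors are the pairs $(i,j\bmod2)$. Node $\alpha\in\{0,\dots,n-1\}^g$ selects $j=\alpha_i$ and $j=\alpha_i+1$ in group $i$.

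The differences of the selected functions determine first the $s_i$ and then the $y_i$, so $T_\alpha$ is bijective. On $\Omega_\alpha$ we have $|s_i-\alpha_i-\frac12|\le\frac14$ and $y_i=O(n^2)$. This gives disjointness and a gap of at least $(5/4)^2-(1/2)^2>1$. Rescaling the $s_i$ by $Cn$ and the $y_i$ by $Cn^2$ places every $\Omega_\alpha$ in the cube and leaves coefficients $O(n^2)$.

*Family B* has any dimension $q\ge1$, uses $(q+1)n^q$ functions, and has $n^q$ nodes. For $\alpha\in\{0,\dots,n-1\}^q$ and $0\le i\le q$, let $c_{\alpha,i}=(q+2)\alpha+e_i$, where $e_0=0$. Put
$$\ell_{\alpha,i}(z)=|z|^2-|z-c_{\alpha,i}|^2.$$
Then $T_\alpha(z)=2(z-(q+2)\alpha)-\mathbf1$, so $\Omega_\alpha\subset(q+2)\alpha+[0,1]^q$. There the squared distance to $c_{\alpha,0}$ is at most $q$, while that to any unselected site is at least $(q+1)^2$. Rescale $z$ by $Cn$.

**Step 2: one head.** Give each function of color $i$ the value $e_i-\mathbf1/(q+1)\in\mathbb R^q$. Pad the family to $N$ functions with copies of the constant $-Cn^2$, each with value $0$. Let $a_\theta(z)$ be the softmax average of the values for the logits $\theta\ell_j(z)$.

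Let $z\in\partial\Omega_\alpha$ and $T=T_\alpha(z)$. Put $T_0=0$, and let $\overline T$ be the mean of $T_0,\dots,T_q$. The value of color $i$ has inner product $T_i-\overline T$ with $T$. The softmax weights $p_i$ among the selected functions have entropy at most $\log(q+1)$, which gives $\sum_ip_iT_i\ge\max_iT_i-\log(q+1)/\theta$. The unselected functions carry total weight at most $Ne^{-\theta}$. Also
$$\max_iT_i-\overline T\ge\frac{\max_iT_i-\min_iT_i}{q+1}\ge\frac1{4\sqrt q\,(q+1)}.$$
Hence, for all $\theta\ge C\log N$,
$$\langle T_\alpha(z),a_\theta(z)\rangle\ge\frac1{4\sqrt q\,(q+1)}-\frac{\log(q+1)}\theta-Ne^{-\theta}\ge c_0>0.\tag{4}$$

**Step 3: allocating the heads.** For part 1, write $\kappa=\sum_hg_h$ as evenly as possible, so that $g_h\le\lfloor r/2\rfloor$. Each head with $g_h>0$ uses Family A with $q_h=2g_h-1$. The total dimension is
$$m=\sum q_h=2\kappa-\min\{H,\kappa\}\le d-1,$$
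and there are $k=n^\kappa$ tuples of nodes.

For part 2, write $m=\mu=\sum_hq_h$ with $q_h\le r-1$ and use Family B, so that $k=n^\mu$. In both parts, the hypothesis on $N$ provides enough keys. Unused heads have $O_h=0$.

**Step 4: the network.** Embed the input as $x=(z,0,\dots,0,1)$, where $z=(z_h)_h\in\mathbb R^m$. The matrix $Q_h$ extracts $z_h$ and the last coordinate, which is possible since $q_h+1\le r$. The keys are the coefficient vectors of the $\ell_j$ divided by $Cn^2$. The matrix $O_h$ adds $\Lambda$ times the head's output to $z_h$, where $\Lambda=\sqrt d/c_0$. All FFNs except the last are zero.

All states before the last FFN are bounded by a constant. So $\nu(x)=s(z)x$, with $s$ continuous and $c\le s\le1$. Each attention sublayer acts by
$$G(z)_h=z_h+\Lambda a_{\theta(z)}(z_h),\qquad\theta(z)=\frac{\beta s(z)}{Cn^2},$$
and the hypothesis on $\beta$ makes (4) applicable.

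Let $Y=[-1,1]^m$, $y\in Y$ and $z\in\prod_h\Omega_{\alpha_h}$. If $z_h\in\partial\Omega_{\alpha_h}$, then
$$\langle T_{\alpha_h}(z_h),G(z)_h-y_h\rangle\ge\Lambda c_0-\sqrt d/2>0.$$
By Lemma D.2, $G$ folds $Y$ $k$ times.

The last FFN uses $2m+1$ ReLU units to add $\Lambda's(z)(1-2\|z\|_1)$ to the last coordinate, which is then read out. For a large constant $\Lambda'$, we get $f\ge3$ where $z^{(L)}=0$ and $f\le-1$ where $z^{(L)}\notin\operatorname{int}Y$. Lemma D.1 completes the proof. ∎

*Proof of Remark V.5.* Let $n=\lfloor N/d\rfloor-1$. Let $P(w)=\sum_{j=0}^nc_jw^j$ have $n$ simple roots in $(e^{-1},e)$. Use logits $jz_i$ with values $\Lambda c_je_i$, for $1\le i\le d$ and $0\le j\le n$, and pad with zero keys and values. Then
$$G(z)_i=z_i+\Lambda P(e^{z_i})/Z(z).$$
Take products of small disjoint intervals centered at the logarithms of the roots. For large $\Lambda$ and every $y\in Y=[-1,1]^d$, Lemma D.2 applies to $G-y$ on each product, after changing the signs of some components. So $G$ folds $Y$ $n^d$ times. Apply Lemma D.1 with $f=z_1+4-6\|z\|_1$ at $z=z^{(L)}$. ∎

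## Appendix E. Proof of Theorem VI.1

**Upper bound.** By causality, the keys and values of the prefix do not depend on the input. They are bounded by $B^C$, since attention takes convex combinations. Let $A_h$ and $Z_h$ refer to the prefix alone. After rescaling the keys against $\beta$, Theorem IV.2 shows that $(A_h,\log Z_h)_h$ has order $N^\kappa$.

With $y=\nu(x_N)$, the full output of head $h$ is
$$A_h(y)+\operatorname{logistic}\big(\beta\langle Q_hy,K_hy\rangle-\log Z_h(y)\big)\,\big(V_hy-A_h(y)\big).$$
This is a map of order $1$ applied to $(y,(A_h,\log Z_h)_h)$. The rest of Appendix C applies unchanged.

**Lower bound.** Let $g=\lfloor r/2\rfloor$. Since $d\ge Hr$, we have $\kappa=gH$. Put $n=\lfloor(N-1)/g\rfloor$ and $\omega=e^{2\pi\sqrt{-1}/n}$. The *nominal keys* are $0$ and the unit vectors $\omega^je_i\in\mathbb C^g=\mathbb R^{2g}$.

*Step 1: geometry.* A node $\alpha\in\{0,\dots,n-1\}^g$ selects the $2g$ keys $\omega^{\alpha_i}e_i$ and $\omega^{\alpha_i+1}e_i$. In a suitable orthonormal basis $(u_i,u_i')$, these are $\cos(\pi/n)u_i\pm\sin(\pi/n)u_i'$. They span a simplex $S_\alpha$ with barycenter $b=g^{-1}\cos(\pi/n)\sum_iu_i$. For some constant $c_1>0$, two properties hold.

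- Every selected key has inner product $|b|^2$ with $b$, and every other nominal key has inner product at most $|b|^2-c_1/n^2$. This follows from $\cos(\pi/n)-\cos(3\pi/n)\ge c/n^2$.
- The simplex $S_\alpha-b\subset b^\perp$ contains the ball of radius $c_1/n$ about $0$ in $b^\perp$. Indeed, $S_\alpha$ is the image of the simplex with vertices $u_i\pm u_i'$ under a linear map with least singular value $\sin(\pi/n)$.

Let $\delta=c/n^2$ with $c$ small, let $\zeta=\delta^2/100$, and put
$$\Omega_\alpha=\{b+x'+x'':\ x'\in\mathbb Rb,\ x''\perp b,\ |x'|\le\delta,\ |x''|\le\delta\}.$$
This set lies in the unit ball. On it, every selected key scores more than $3\zeta$ above every other nominal key. In particular, the sets $\Omega_\alpha$ are disjoint.

*Step 2: the decoder.* The prefix lists the nonzero nominal keys in the first $2g$ coordinates, with repetitions if needed. The last token is $\varepsilon z$, where $z=(z_1,\dots,z_H)\in(\mathbb R^{2g})^H$ occupies the first $2gH$ coordinates. The scale $\varepsilon$ is chosen below.

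In every block but the last, the FFN sublayer is $u\mapsto u+\Lambda\nu(u)$ with $\Lambda=8/\delta$. This needs $2d$ units, because $\sigma(t)-\sigma(-t)=t$ for all three activations.

If attention were absent, the normalized prefix tokens entering block $l$ would be a common multiple $\rho_l\ge1/2$ of their initial vectors. In that block, let $K_h=V_h$ be $\rho_l^{-1}$ times the projection onto the first $2g$ coordinates. Let $Q_h$ extract the coordinates of $z_h$, and let $O_h$ be $-\varepsilon$ times the inclusion into those coordinates.

While all values have norm at most $2$, attention moves each token by at most $2H\varepsilon$. The FFN sublayers just defined are $C\Lambda$-Lipschitz. Take $\varepsilon=\zeta(C\Lambda)^{-L-1}$. Induction over the blocks gives the following, for every $\beta$:

- each prefix key and value is within $\zeta$ of its nominal key;
- the key and value of the last token are within $\zeta$ of $0$;
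- the last token has norm at most $1$ until the final FFN.

*Step 3: folding.* Let $Y=\{z:|z_h|\le1\text{ for all }h\}$, and let $z\in\prod_h\Omega_{\alpha_h}$. The logits of head $h$ at the last position are the inner products of $z_h$ with the keys, times a factor of at least $\beta\varepsilon/2$. Take $\beta=N^C$ so large that $Ne^{-\beta\varepsilon\zeta/2}\le\zeta$.

Tokens whose nominal score is more than $3\zeta$ below the maximum then carry total weight at most $\zeta$. So the output $a_h$ is within $3\zeta$ of a convex combination $\bar a$ of selected keys whose scores are within $3\zeta$ of the maximum. Write $z_h=b+x'+x''$. A selected key $k$ has score $\langle z_h,b\rangle+\langle x'',k-b\rangle$. Therefore
$$\bar a-b\perp b,\qquad\langle x'',\bar a-b\rangle\ge c_1|x''|/n-3\zeta.$$
For every $y'$ with $|y'|\le\delta/4$, it follows that
$$|x'|=\delta\ \Longrightarrow\ \langle x',z_h-a_h-y'\rangle\ge\tfrac34\delta^2-3\zeta>0,$$
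$$|x''|=\delta\ \Longrightarrow\ \langle x'',z_h-a_h-y'\rangle\le\tfrac54\delta^2+6\zeta-c_1\delta/n<0.$$

Each block before the last acts by $G_l(z)=\lambda(z)\,(z_h-a_h)_h$, for a continuous scalar $\lambda(z)\ge4/\delta$. In the last block, define $G_L$ by the same formula with $\lambda=4/\delta$. For $y\in Y$, apply Lemma D.2 to $(z_h-a_h-y_h/\lambda(z))_h$, reversing the sign of each $b^\perp$-component. This shows that each $G_l$ folds $Y$ $n^{gH}$ times.

*Step 4: readout.* After the last attention sublayer, the state is $u=(\varepsilon\delta/4)z^{(L)}$. The last FFN and the readout compute
$$f=u_1+4-\frac{48}{\varepsilon\delta}\,\|\nu(u)\|_1.$$
If $z^{(L)}=0$, then $f=4$. If $z^{(L)}\notin\operatorname{int}Y$, then $\|\nu(u)\|_1\ge\varepsilon\delta/8$ and $f\le-1$. All parameters are at most $N^C$, and Lemma D.1 gives at least $n^{gHL}\ge cN^{\kappa L}$ components. ∎
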